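\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\wh}{\widehat}
\newcommand{\pos}[1]{[#1]_+}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

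\title[Point-Finite Convex Refinements]
{Point-Finite Convex Refinements in Normed Spaces:
Separation and Approximation without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Every open cover of a real normed space, or of a metrizable locally
convex space, has a point-finite and $\sigma$-discrete refinement by
open convex sets. No separability, completeness, or rotundity is assumed.
This is a convex form of Stone's refinement theorem. The locally finite
form is false by a theorem of Corson, who asked in 1961 about point-finite
convex covers.

As a consequence, every normed space carries a fixed directionally fine
family of cones, with Lipschitz superlinear generators, that separates any
closed radiant set from any disjoint closed co-radiant set. Only finitely
many of the separating functions are positive at each point. Every closed
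co-radiant set avoiding the origin has point-finite relative outer
approximations of the same kind, and these admit exact penalization for
Lipschitz objectives. Compactness of the direction set is not required.

We also determine two limits of the result. In infinite-dimensional
Hilbert space, for every cover by bounded open convex sets, some segment
meets infinitely many of their closures. A separable Banach space has a
cover by bounded convex sets that stays point-finite after a uniform
enlargement if and only if it is isomorphic to a subspace of $c_0$.
\par}

\section{Introduction}\label{sec:introduction}

A radiant set contains the segment from the origin to each of its points.
A co-radiant set contains the half-line that continues each of its points
away from the origin. Garc\'ia-Casta\~no and Melguizo-Padial
\cite{GMradiant} proved that, in every normed space, a closed co-radiant
set with compact direction set can be approximated from outside by
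finitely many convex sets $\{\varphi_i\geq\lambda_i\}$. The functions
$\varphi_i$ generate cones from a directionally fine family
\cite{GMcones} that is fixed in advance. Because the family of pieces is
finite, the constraint violation at a point is a finite minimum, and an
active index supplies a direction of repair.

The compactness hypothesis is restrictive. In infinite dimensions it
excludes every set with an interior point. Without it, infinitely many
convex pieces may be needed, and the question becomes how many of them
must be involved at once.

This is a question about covers. By Stone's theorem \cite{Stone}, every
open cover of a metric space has a locally finite and $\sigma$-discrete
open refinement. Corson \cite{Corson} showed that the refinement cannot
in general be convex: an infinite-dimensional reflexive space has no
locally finite cover by bounded convex sets. Fonf and Zanco \cite{FZ06}
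extended this obstruction to every infinite-dimensional Banach space that
is not saturated with copies of $c_0$. Corson asked whether every Banach
space has at least a point-finite cover by bounded convex sets with
nonempty interior. Marchese and Zanco \cite{MZ} answered affirmatively by
constructing a tiling of order two. Their theorem does not prescribe the
size of the tiles, and the interiors of the tiles do not cover the space.
It therefore does not provide refinements of a given cover.

Our main result, Theorem~\ref{thm:main}, provides them. In every
metrizable locally convex space, each open cover has a point-finite and
$\sigma$-discrete refinement by open convex sets. Each member can even
be enlarged by its own positive margin without losing point-finiteness.

The difficulty is that the usual proofs of Stone's theorem subtract from
each set the union of its predecessors, which destroys convexity. We use
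that subtraction only twice. For half-spaces it leaves convex sets. For
an increasing chain of convex sets it removes a convex set, whose
complement is handled by the first case. An induction on cardinality
then reduces the problem to neighbourhoods of polytopes, where
compactness applies.

Applied to directions, the theorem removes the compactness hypothesis
from the separation, relative approximation, and exact penalization
results of \cite{GMradiant}, with point-finite families in place of
finite ones. The generators are again fixed before the sets are given.
Their Lipschitz constants cannot in general be uniform. For a separable
Banach space, the existence of a uniformly Lipschitz point-finite family
separating the origin from the exterior of the unit ball characterizes
the subspaces of $c_0$.

Section~\ref{sec:preliminaries} fixes the terminology.
Sections~\ref{sec:ordered} and~\ref{sec:refinement} prove the refinement
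theorem. Section~\ref{sec:generators} constructs the prescribed family of
cones. Sections~\ref{sec:separation} and~\ref{sec:penalization} treat
separation, approximation, and penalization, and
Section~\ref{sec:sharpness} treats sharpness.
Section~\ref{sec:comparison} compares the results and methods with earlier
work, and Section~\ref{sec:conclusion} concludes.

\section{Covers and radial geometry}\label{sec:preliminaries}

In this section, we introduce the covers used throughout the paper and
record how they can be combined.

All vector spaces are real. We write $\N=\{1,2,\ldots\}$ and
$\pos{t}=\max\{t,0\}$. The letter $X$ denotes a nonzero normed space,
with dual $X^*$, closed unit ball $B_X$, unit sphere $S_X$, and closed
balls $B(x,r)$. We put $\cone(A)=\{ta:t\geq0,\ a\in A\}$ and write
$\co(A)$ for the convex hull. A function is \emph{superlinear} if it is
positively homogeneous and superadditive.

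\begin{definition}
A set $R\subset X$ is \emph{radiant} if $tR\subset R$ for $0\leq t\leq1$.
A set $D\subset X$ is \emph{co-radiant} if $tD\subset D$ for $t\geq1$.
Sets denoted by $R$ and $D$ are always nonempty, so that $0\in R$, and we
always assume $0\notin D$.
\end{definition}

The letter $Z$ denotes a metrizable locally convex space. We fix a
compatible translation-invariant metric $d$ whose open balls $U(x,t)$
are convex \cite[Theorem~1.24]{Rudin}. In a normed space, $d$ is the norm
distance. The \emph{depth function} of an open set $O\subset Z$ is
\[
 \kappa_O(x):=\min\{1,d(x,Z\setminus O)\},
 \qquad d(x,\varnothing)=+\infty.
\]
It is $1$-Lipschitz, and $O=\{\kappa_O>0\}$.

\begin{lemma}\label{lem:depth}
If $O$ is convex, then $\kappa_O$ is quasiconcave. If $Z\setminus O$ is
convex, then $\kappa_O$ is quasiconvex.
\end{lemma}

\begin{proof}
For $0<t\leq1$, translation invariance gives
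\[
 \{\kappa_O\geq t\}=\bigcap_{z\in U(0,t)}(O-z),\qquad
 \{\kappa_O<t\}=(Z\setminus O)+U(0,t).
\]
These sets are convex under the respective hypotheses. For other values
of $t$, the level sets are $\varnothing$ or $Z$.
\end{proof}

\begin{definition}\label{def:sparse}
An indexed family $(A_i)_{i\in I}$ is \emph{point-finite} if each point
belongs to $A_i$ for only finitely many $i$. It is
\emph{$\sigma$-disjoint} if $I$ can be coloured with countably many
colours so that distinct indices of the same colour have disjoint sets.
We call it \emph{sparse} if it has both properties.
\end{definition}

Replacing the members of a sparse family by subsets leaves it sparse.
Recall also that a family is \emph{discrete} if each point has a
neighbourhood meeting at most one member, and \emph{$\sigma$-discrete}
if it is a countable union of discrete families.

\begin{definition}\label{def:decomposition}
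A \emph{convex decomposition} of an open set $\Omega\subset Z$ consists
of open convex sets $V_i$ with union $\Omega$, and \emph{margins}
$\delta_i>0$, such that the \emph{enlargements}
\[
 \wh V_i:=V_i+U(0,\delta_i)
\]
lie in $\Omega$ and form a sparse family. It is \emph{subordinate} to a
family $\cW$ if each $\wh V_i$ is contained in a member of $\cW$.
\end{definition}

The sets $V_i$ may overlap. Empty members are allowed and can be
discarded, and margins can always be decreased.

\begin{lemma}\label{lem:combine}
The following assertions hold.
\begin{enumerate}[(i)]
\item If $(A_i)_i$ is sparse and, for each $i$, $(A_{ij})_j$ is a sparse
family of subsets of $A_i$, then $(A_{ij})_{i,j}$ is sparse.
\item If two open sets have convex decompositions, so does their
intersection.
\item Let $(V_i)_i$ be a convex decomposition of $\Omega$. For each $i$,
let $(V_{ij})_j$ be a convex decomposition of an open set containing
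$V_i$. Then $(V_i\cap V_{ij})_{i,j}$ is a convex decomposition of
$\Omega$, with enlargements contained in $\wh V_i\cap\wh V_{ij}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), a point belongs to finitely many $A_i$ and, for each of them,
to finitely many $A_{ij}$. Colour $(i,j)$ by the colour of $i$ together
with the colour of $j$ in the $i$th family.

For (iii), give $V_i\cap V_{ij}$ the smaller of the two margins. Its
enlargement lies in $\wh V_i\cap\wh V_{ij}$, and these sets form a sparse
family by (i). The same argument, with a second decomposition independent
of $i$, proves (ii).
\end{proof}

\section{Well-ordered families of convex sets}\label{sec:ordered}

In this section, we obtain a sparse refinement of a well-ordered family
of open sets. We then show that it can be made convex in two cases: for
half-spaces and for increasing chains. Throughout, $t_k=2^{-k}$ for
$k\in\N$.

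\begin{lemma}\label{lem:dyadic}
Let $(O_\alpha)_{\alpha<\mu}$ be open subsets of $Z$ indexed by an
ordinal. Put $a_\alpha=\kappa_{O_\alpha}$ and
$b_\alpha=\sup_{\beta<\alpha}a_\beta$, with $b_0=0$, and define
\begin{align*}
 A_{\alpha,k}&:=\{3t_k<a_\alpha<7t_k\}\cap\{b_\alpha<t_k\},\\
 A^+_{\alpha,k}&:=\{2t_k<a_\alpha<8t_k\}\cap\{b_\alpha<2t_k\}.
\end{align*}
The sets $A_{\alpha,k}$ are open and have union $\bigcup_\alpha O_\alpha$.
The family $(A^+_{\alpha,k})$ is sparse, and
\begin{equation}\label{eq:dyadic}
 A_{\alpha,k}+U(0,t_k)\subset A^+_{\alpha,k}\subset O_\alpha.
\end{equation}
\end{lemma}

\begin{proof}
The functions $a_\alpha$ and $b_\alpha$ are $1$-Lipschitz. This gives
openness and \eqref{eq:dyadic}.

Fix $k$ and let $\beta<\alpha$. On $A^+_{\beta,k}$ one has
$a_\beta>2t_k$, while on $A^+_{\alpha,k}$ one has
$a_\beta\leq b_\alpha<2t_k$. Hence the sets $A^+_{\alpha,k}$ with the same
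$k$ are pairwise disjoint.

Let $x\in\bigcup_\alpha O_\alpha$, let $\gamma$ be the first index with
$x\in O_\gamma$, and put $s=a_\gamma(x)\in(0,1]$. Then $b_\gamma(x)=0$.
The intervals $(3t_k,7t_k)$ cover $(0,1]$, so $x\in A_{\gamma,k}$ for
some $k$. If $x\in A^+_{\alpha,k}$, then $\alpha\geq\gamma$, and therefore
\[
 s\leq\max\{a_\alpha(x),b_\alpha(x)\}<8t_k.
\]
Only finitely many $k$ satisfy this inequality, and each of them admits
at most one $\alpha$. This proves point-finiteness.
\end{proof}

For half-spaces, the sets of the lemma are already convex.

\begin{proposition}\label{prop:complement}
The complement of every closed convex set $K\subset Z$ has a convex
decomposition.
\end{proposition}

\begin{proof}
If $K=\varnothing$, take the single set $Z$. Otherwise, by Hahn--Banach,
$Z\setminus K$ is a union of open half-spaces $O_\alpha$. Well-order
them and apply Lemma~\ref{lem:dyadic}. By Lemma~\ref{lem:depth}, each
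$a_\alpha$ is both quasiconcave and quasiconvex. Each $b_\alpha$ is
quasiconvex, being a supremum of quasiconvex functions. Thus every
$A_{\alpha,k}$ is convex. With margins $t_k$, these sets form a convex
decomposition.
\end{proof}

For an increasing chain, each set of the lemma is a convex set from
which two convex sets have been removed. The preceding proposition
restores convexity.

\begin{proposition}\label{prop:chain}
Let $(O_\alpha)_{\alpha<\mu}$ be open convex subsets of $Z$ with
$O_\beta\subset O_\alpha$ for $\beta<\alpha$. Then
$\bigcup_\alpha O_\alpha$ has a convex decomposition subordinate to
$(O_\alpha)$. In particular, every open convex set has a convex
decomposition.
\end{proposition}

\begin{proof}
Use the notation of Lemma~\ref{lem:dyadic}. The functions $a_\alpha$ are
quasiconcave and increase with $\alpha$. Each $b_\alpha$ is also
quasiconcave. This is clear for $\alpha=0$. If $\alpha>0$ and
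$b_\alpha(x),b_\alpha(y)>t$, monotonicity gives a single $\beta<\alpha$
with $a_\beta(x),a_\beta(y)>t$. Then $b_\alpha\geq a_\beta>t$ on $[x,y]$.

Fix $\alpha$ and $k$. The sets $\{a_\alpha\geq7t_k\}$ and
$\{b_\alpha\geq t_k\}$ are closed and convex. By
Proposition~\ref{prop:complement} and Lemma~\ref{lem:combine}(ii), the set
\[
 \{a_\alpha<7t_k\}\cap\{b_\alpha<t_k\}
\]
has a convex decomposition $(G_j)$, with margins $\delta_j$. Put
\[
 V_{\alpha,k,j}:=G_j\cap\{a_\alpha>3t_k\},
\]
with margin $\min\{\delta_j,t_k\}$. These sets are open and convex, and
their union over $j$ is $A_{\alpha,k}$. Their enlargements satisfy
\[
 \wh V_{\alpha,k,j}\subset\wh G_j\cap\{a_\alpha>2t_k\}
 \subset A^+_{\alpha,k}\subset O_\alpha,
\]
and they form a sparse family as $j$ varies. Lemmas~\ref{lem:dyadic}
and~\ref{lem:combine}(i) show that the whole family of enlargements is
sparse.
\end{proof}

\section{Point-finite convex refinements}\label{sec:refinement}

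In this section, we prove the main theorem. We first decompose the space
into sets of a prescribed diameter, and then pass to arbitrary open
covers. We close with a consequence for partitions of unity.

\begin{proposition}\label{prop:small}
For every $\varepsilon>0$, the space $Z$ has a convex decomposition whose
enlargements have diameter at most $\varepsilon$.
\end{proposition}

\begin{proof}
Call a convex decomposition \emph{small} if its enlargements have
diameter at most $\varepsilon$. For nonempty $A\subset Z$, consider the
open convex set
\[
 N(A):=\co(A)+U(0,\varepsilon/4).
\]
We prove, by induction on the cardinality of $A$, that $N(A)$ has a small
convex decomposition. The case $A=Z$ is the assertion.

Suppose that $A$ is finite. Then $\co(A)$ is compact, so finitely many
balls $U(x_l,\varepsilon/4)$ cover it. Hence $N(A)$ is the union of the
finitely many open convex sets $N(A)\cap U(x_l,\varepsilon/2)$.
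Each has a convex decomposition by Proposition~\ref{prop:chain}.
Together these form a small convex decomposition of $N(A)$.

Suppose that $A$ has infinite cardinality $\mu$, viewed as an initial
ordinal. Write $A=\{x_\alpha:\alpha<\mu\}$ and
$A_\alpha=\{x_\beta:\beta\leq\alpha\}$. Each $A_\alpha$ has cardinality
less than $\mu$. A convex combination involves only finitely many
points, so
\[
 N(A)=\bigcup_{\alpha<\mu}N(A_\alpha),
\]
and the union is increasing. Proposition~\ref{prop:chain} gives a convex
decomposition $(V_i)$ of $N(A)$ with $V_i\subset N(A_{\alpha(i)})$ for
suitable indices $\alpha(i)$. By the induction hypothesis, each
$N(A_{\alpha(i)})$ has a small convex decomposition.
Lemma~\ref{lem:combine}(iii) combines them into a small convex
decomposition of $N(A)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $Z$ be a metrizable locally convex space, and let $\cW$ be a family
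of open subsets of $Z$ with union $\Omega$. Then $\Omega$ has a convex
decomposition $(V_i)$ subordinate to $\cW$.

In particular, the sets $V_i$ are open and convex and cover $\Omega$.
Their closures form a point-finite and $\sigma$-discrete family, and each
closure lies in a member of $\cW$.
\end{theorem}

\begin{proof}
For $n\in\N$, let $(V_{n,j})_{j\in J_n}$ be a convex decomposition of $Z$
whose enlargements have diameter at most $1/n$. For a finite sequence
$s=(j_1,\ldots,j_n)\in J_1\times\cdots\times J_n$, put
\[
 V_s:=\bigcap_{m=1}^nV_{m,j_m},\qquad
 W_s:=\bigcap_{m=1}^n\wh V_{m,j_m}.
\]
Give $V_s$ the least of the $n$ margins, so that $\wh V_s\subset W_s$.
For each fixed length, the family $(W_s)$ is sparse by
Lemma~\ref{lem:combine}(i).

Call $s$ \emph{admissible} if $W_s$ lies in a member of $\cW$. Call it
\emph{terminal} if it is admissible and none of its nonempty proper
initial segments is. We claim that the sets $V_s$, with $s$ terminal,
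form the required decomposition. They are open and convex. The
corresponding sets $W_s$ lie in members of $\cW$, and they form a
$\sigma$-disjoint family because there are only countably many lengths.

Let $x\in\Omega$, and choose $n$ such that $U(x,2/n)$ lies in a member of
$\cW$. Every $s$ of length $n$ with $x\in W_s$ is then admissible. Some
$s$ of length $n$ satisfies $x\in V_s$. Its shortest admissible initial
segment $s'$ is terminal, and $x\in V_{s'}$. This proves the covering
property. Moreover, every terminal $s$ with $x\in W_s$ has length at most
$n$, since otherwise its initial segment of length $n$ would be
admissible. There are only finitely many such $s$. This proves the claim.

Finally, $\cl V_i\subset\wh V_i$. Among the indices that have a fixed
colour and margin at least $1/m$, the sets $\cl V_i$ are at mutual
distance at least $1/m$. Each of these countably many subfamilies is
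discrete.
\end{proof}

\begin{remark}
Taking the covers by balls of radius $1/n$ shows that $Z$ has a
$\sigma$-discrete base of open convex sets. Local convexity is necessary
for this conclusion.
\end{remark}

Local finiteness is recovered when differences of convex functions are
allowed. A function on $X$ is \emph{locally d.c.} if, on some open convex
neighbourhood of each point, it is a difference of two continuous convex
functions.

\begin{corollary}\label{cor:dc}
Every open cover of a normed space $X$ has a subordinate locally finite
partition of unity consisting of locally d.c.\ functions. Every continuous
function $h:X\to\R$ is a uniform limit of locally d.c.\ functions.
\end{corollary}

\begin{proof}
Let $(V_i)$ be a subordinate convex decomposition of $X$ with nonempty
members and margins $\delta_i$. Put
\[
 q_i:=\frac{2}{\delta_i}\dist(\cdot,V_i),\qquad
 \theta_i:=\pos{1-q_i}=\max\{1,q_i\}-q_i.
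\]
The function $\theta_i$ is a difference of continuous convex functions.
It equals $1$ on $V_i$, and its support lies in $\wh V_i$. Order the
indices linearly so that $i\prec j$ whenever $\delta_i>\delta_j$, and set
\[
 \psi_i:=\sup_{j\preceq i}\theta_j-\sup_{j\prec i}\theta_j,
 \qquad\sup\varnothing=0.
\]
Then $0\leq\psi_i\leq\theta_i$.

Fix $x$, choose $l$ with $x\in V_l$, and let
$N=V_l\cap U(x,\delta_l/2)$. If $i\preceq l$, then
$\delta_i\geq\delta_l$. If, in addition, $\theta_i$ does not vanish
identically on $N$, then $x\in\wh V_i$. Such indices therefore form a
finite set $F$, which contains $l$. For $i\succ l$, both suprema defining
$\psi_i$ equal $1$ on $N$. Consequently, on $N$, the function $\psi_i$
vanishes unless $i\in F$. For $i\in F$ it is a difference of finite maxima
of the $\theta_j$, and finite maxima preserve differences of continuous
convex functions. The sum of the $\psi_i$ telescopes to
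$\max_{j\in F}\theta_j=1$.

For the last assertion, use a cover by open sets on which $h$ oscillates
by at most $\varepsilon$, and choose $x_i\in V_i$. Then
$|h-\sum_ih(x_i)\psi_i|\leq\varepsilon$.
\end{proof}

\section{Directional fineness with point-finite levels}\label{sec:generators}

In this section, we transfer Theorem~\ref{thm:main} to the unit sphere
and construct the prescribed family of cones. We use the terminology of
\cite{GMcones,GMradiant}.

\begin{definition}
A family $\cF$ of proper closed cones is \emph{directionally fine} if, for
all $v\in S_X$ and $0<\eta<1$, it has a member $C$ with $v\in\intt C$ and
$C\subset\cone B(v,\eta)$. Let $u\in S_X\cap\intt C$. A continuous
positively homogeneous function $\varphi$ is \emph{adapted} to $(C,u)$ if
$C=\{\varphi\geq0\}$, $\varphi(u)=1$, and $\varphi\leq\|\cdot\|$.
\end{definition}

\begin{proposition}\label{prop:sphere}
Let $\cW$ be a cover of $S_X$ by relatively open sets. There exist convex
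cones $K_i$ and numbers $\delta_i>0$ with the following properties.
The sets $K_i\cap S_X$ are nonempty, relatively open, and cover $S_X$.
The sets
\[
 \Sigma_i:=\{v\in S_X:\dist(v,K_i)\leq\delta_i\}
\]
form a point-finite family, and each lies in a member of $\cW$.
\end{proposition}

\begin{proof}
The sets $\{f>1/2\}$, $f\in S_{X^*}$, cover $S_X$. By Stone's theorem,
we may replace $\cW$ by a point-finite open refinement each of whose
members lies in one of these sets. It then suffices to fix $W\in\cW$ and
construct cones that cover $W$ and whose sets $\Sigma_j$ are point-finite
and contained in $W$.

Choose $f\in S_{X^*}$ with $f>1/2$ on $W$. Let $H=\{f=1\}$ and
\[
 W':=\{x\in H:x/\|x\|\in W\}.
\]
This set is open in $H$ and contained in $2B_X$. Since $H$ is a translate
of the normed space $\ker f$, Theorem~\ref{thm:main} gives a convex
decomposition $(V_j)$ of $W'$ in $H$. We take its members nonempty and
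its margins $\varepsilon_j$ at most $1$. Put
\[
 K_j:=\cone(V_j),\qquad \delta_j:=\varepsilon_j/12.
\]
The sets $K_j\cap S_X$ are relatively open and cover $W$.

Let $v\in\Sigma_j$, and choose $z\in K_j$ with
$\|v-z\|<\varepsilon_j/11$. Then $f(z)\geq\|z\|/2>5/11$, so $f(v)>4/11$.
Since $z/f(z)\in V_j\subset2B_X$,
\[
 \left\|\frac v{f(v)}-\frac z{f(z)}\right\|
 =\frac1{f(v)}\left\|(v-z)-f(v-z)\frac z{f(z)}\right\|
 \leq\frac{33}4\|v-z\|<\varepsilon_j.
\]
Thus $v/f(v)\in\wh V_j\subset W'$. It follows that $\Sigma_j\subset W$
and that $(\Sigma_j)$ is point-finite.
\end{proof}

Applying the proposition at successive scales gives one family that will
serve for all radiant and co-radiant sets.

\begin{theorem}\label{thm:family}
Every normed space $X$ has a directionally fine family
$\cF_*=(C_i)_{i\in I}$ of closed convex cones, with Lipschitz superlinear
functions
\begin{equation}\label{eq:generator}
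 \varphi_i(x)=f_i(x)-\frac1{\delta_i}\dist(x,K_i)
\end{equation}
adapted to $(C_i,u_i)$. Here $K_i\subset C_i$ is a convex cone,
$\delta_i>0$, $u_i\in K_i\cap S_X$, and $f_i\in S_{X^*}$ satisfies
$f_i(u_i)=1$. The index set is a disjoint union of levels $I_n$,
$n\in\N$, with the following properties.
\begin{enumerate}[(i)]
\item For each $n$, the cones $K_i$, $i\in I_n$, cover $X$, and every
nonzero point belongs to only finitely many $C_i$, $i\in I_n$.
\item For $i\in I_n$, one has $\diam(C_i\cap S_X)\leq2^{-n}$ and
$f_i(x)\geq(1-2^{-n})\|x\|$ for all $x\in C_i$.
\item Every $j\in I_{n+1}$ has a designated parent $i\in I_n$ with
$C_j\subset K_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct the levels inductively. Let $\cW_n$ consist of the
relatively open subsets of $S_X$ that have diameter at most $2^{-n}$ and,
if $n>1$, lie in some $K_i$ with $i\in I_{n-1}$. These sets cover $S_X$.
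Proposition~\ref{prop:sphere} supplies $K_i$ and $\delta_i$, $i\in I_n$.
Choose $u_i\in K_i\cap S_X$ and a norming functional $f_i$. Define
$\varphi_i$ by \eqref{eq:generator}, and put $C_i=\{\varphi_i\geq0\}$.

The distance to a convex cone is sublinear and $1$-Lipschitz. Hence
$\varphi_i$ is superlinear and Lipschitz, and $C_i$ is a closed convex
cone. Also $\varphi_i\leq f_i\leq\|\cdot\|$ and $\varphi_i(u_i)=1$.

If $v\in C_i\cap S_X$, then $\dist(v,K_i)\leq\delta_if_i(v)\leq\delta_i$.
Thus $C_i\cap S_X\subset\Sigma_i$. This gives (i), (iii), and the
diameter bound, which also shows that $C_i$ is proper. Every
$v\in\Sigma_i$ satisfies
\[
 f_i(v)\geq1-\|v-u_i\|\geq1-2^{-n},
\]
which completes (ii). In particular, $\varphi_i=f_i>0$ on
$K_i\setminus\{0\}$, so $K_i\setminus\{0\}\subset\intt C_i$.

Given $v\in S_X$ and $0<\eta<1$, choose $n$ with $2^{-n}\leq\eta$ and
$i\in I_n$ with $v\in K_i$. Then $v\in\intt C_i$ and
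$C_i\subset\cone B(v,\eta)$. This proves directional fineness.
\end{proof}

\begin{remark}
The axial generators of \cite{GMradiant} subtract from a norming
functional a multiple of the deviation from an axis. In
\eqref{eq:generator} the axis is replaced by a narrow convex cone.
These functions need not be the canonical generators selected in that
paper.
\end{remark}

\section{Separation and relative approximation}\label{sec:separation}

In this section, we separate arbitrary disjoint closed radiant and
co-radiant sets, and deduce relative outer approximations. The family
$\cF_*$ and its generators are those of Theorem~\ref{thm:family}. They
do not depend on the sets.

\begin{theorem}\label{thm:separation}
Let $R\subset X$ be closed and radiant, let $D\subset X$ be closed and
co-radiant, and suppose that $R\cap D=\varnothing$. There exist
$J\subset I$ and levels $\lambda_i>0$, $i\in J$, such that
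\begin{equation}\label{eq:separation}
 D\subset\bigcup_{i\in J}\{\varphi_i>\lambda_i\}
 \subset\bigcup_{i\in J}\{\varphi_i\geq\lambda_i\}
 \subset X\setminus R,
\end{equation}
and every nonzero point belongs to only finitely many $C_i$, $i\in J$.
In particular, at each point only finitely many $\varphi_i$, $i\in J$,
are positive.
\end{theorem}

\begin{proof}
Call $i\in I$ \emph{separating} if there is $\lambda_i>0$ with
\begin{equation}\label{eq:good}
 f_i<\lambda_i\ \text{ on }R\cap C_i,\qquad
 f_i>\lambda_i\ \text{ on }D\cap C_i.
\end{equation}
Let $J$ be the set of separating indices that have no separating proper
ancestor, and fix a level $\lambda_i$ for each of them.

Let $v\in S_X$ be a direction whose ray is not contained in $R$. We claim
that there is $n(v)\in\N$ such that every $i\in I_{n(v)}$ with $v\in C_i$
is separating. The set $\{t\geq0:tv\in R\}$ is a compact interval
$[0,\sigma]$. Since $\sigma v\notin D$ and $D$ is closed, there are
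numbers $\sigma<s<s'$ with $sv\notin R$ and $s'v\notin D$. Choose
$n=n(v)$ so large that $(1-2^{-n})s'>s$ and
\[
 sw\notin R,\quad s'w\notin D
 \qquad\text{for all }w\in S_X\text{ with }\|w-v\|\leq2^{-n}.
\]
Let $i\in I_n$ and $v\in C_i$. By the diameter bound and radiancy, every
point of $R\cap C_i$ has norm less than $s$. By co-radiancy, every point
of $D\cap C_i$ has norm greater than $s'$. Theorem~\ref{thm:family}(ii)
now gives \eqref{eq:good} with the level $s$. This proves the claim.

We next prove point-finiteness. Let $v\in S_X$. If its ray lies in $R$,
then no separating cone $C_i$ contains $v$, because $f_i$ would be
unbounded above on $R\cap C_i$. Otherwise, let $i\in J$ and $v\in C_i$.
The cones of all ancestors of $i$ contain $v$. By the claim and the
definition of $J$, the level of $i$ is at most $n(v)$.
Theorem~\ref{thm:family}(i) leaves only finitely many such indices.

Let $x\in D$ and $v=x/\|x\|$. The ray of $v$ is not contained in $R$.
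Choose $j\in I_{n(v)}$ with $x\in K_j$; this index is separating. Among
$j$ and its ancestors, let $i$ be the separating index of lowest level.
Then $i\in J$, and $x\in K_i$ by Theorem~\ref{thm:family}(iii). Hence
$\varphi_i(x)=f_i(x)>\lambda_i$.

Finally, let $i\in J$ and $\varphi_i(x)\geq\lambda_i$. Then $x\in C_i$
and $f_i(x)\geq\lambda_i$, so $x\notin R$ by \eqref{eq:good}.
\end{proof}

For $0<\eta<1$, the co-radiant $\eta$-neighbourhood introduced in
\cite{GMradiant} can be written as
\[
 D_\eta=\bigcup_{y\in D}B(y,\eta\|y\|).
\]
Approximation follows by separating $D$ from the exterior of this set.

\begin{theorem}\label{thm:approximation}
Let $D\subset X$ be closed and co-radiant, let $0<\eta<1$, and let $R$ be
a closed radiant set disjoint from $D$, for instance $R=\{0\}$. There
exist $J\subset I$ and levels $\lambda_i>0$ such that, at each point,
only finitely many $\varphi_i$, $i\in J$, are positive, and the set
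\[
 D^\eta:=\bigcup_{i\in J}\{\varphi_i\geq\lambda_i\}
\]
satisfies
\[
 D\subset\intt D^\eta\subset D^\eta\subset D_\eta\setminus R.
\]
Each piece of the union is closed, convex, and co-radiant. For every
$x\in D^\eta$ there is $y\in D$ with
\begin{equation}\label{eq:recovery}
 \|x-y\|\leq c_\eta\|x\|,\qquad c_\eta:=\frac\eta{1-\eta}.
\end{equation}
\end{theorem}

\begin{proof}
The set $O=\bigcup_{y\in D}U(y,\eta\|y\|)$ is open and co-radiant. It
contains $D$ and does not contain $0$. Hence $R\cup(X\setminus O)$ is
closed, radiant, and disjoint from $D$. Apply
Theorem~\ref{thm:separation} to this set and $D$. The strict superlevels
in \eqref{eq:separation} are open, so the inclusions follow. The
properties of the pieces follow from continuity and superlinearity.
If $\|x-y\|\leq\eta\|y\|$, then $\|x\|\geq(1-\eta)\|y\|$, which gives
\eqref{eq:recovery}.
\end{proof}

No positive gap between $R$ and $D$ is assumed, and $\eta$ need not be
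small in terms of $R$. The next example shows that the family of pieces
cannot in general be finite.

\begin{example}\label{ex:exterior}
Let $X$ be infinite-dimensional and $D=\{x:\|x\|\geq1\}$. A closed convex
set avoiding $0$ is disjoint from the kernel of some continuous linear
functional. Finitely many such sets therefore miss a subspace of finite
codimension, and this subspace meets $D$. Thus no finite union of closed
convex sets lies between $D$ and $D_\eta$, for any $0<\eta<1$.
\end{example}

\section{Penalization and recovery}\label{sec:penalization}

In this section, we show that point-finiteness suffices for the
directional repair of \cite[Section~8]{GMradiant}. The argument is the
one given there, applied to a finite index set that depends on the point.

\begin{definition}
Let $D^\eta$ be as in Theorem~\ref{thm:approximation}, and fix
$i_0\in J$. For $x\in X$, put
\[
 J(x):=\{i_0\}\cup\{i\in J:\varphi_i(x)>0\},\qquad
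 r_\eta(x):=\min_{i\in J(x)}\pos{\lambda_i-\varphi_i(x)}.
\]
\end{definition}

The set $J(x)$ is finite. Since the levels are positive,
$D^\eta=\{r_\eta=0\}$.

\begin{theorem}\label{thm:penalty}
Let $D$ be closed and co-radiant, let $g:X\to\R$ be $L$-Lipschitz, and
let $M>L$. Put $P=g+Mr_\eta$ and $v_\eta=\inf_XP$. Then
\[
 v_\eta=\inf_{D^\eta}g\leq\inf_Dg,\qquad
 \argmin_XP=\argmin_{D^\eta}g.
\]
Suppose that $v_\eta\in\R$, $\tau\geq0$, and $P(x)\leq v_\eta+\tau$. With
$a=\tau/(M-L)$, there is $y\in D$ such that
\[
 \|x-y\|\leq a+c_\eta(\|x\|+a),\qquad
 g(y)\leq v_\eta+\tau+Lc_\eta(\|x\|+a).
\]
\end{theorem}

\begin{proof}
For $x\in X$, let $i$ attain the minimum defining $r_\eta(x)$, and put
$z=x+r_\eta(x)u_i$. Superlinearity gives
$\varphi_i(z)\geq\varphi_i(x)+r_\eta(x)\geq\lambda_i$. Thus
$z\in D^\eta$, $\|x-z\|=r_\eta(x)$, and
\begin{equation}\label{eq:merit}
 P(x)\geq g(z)+(M-L)r_\eta(x).
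\end{equation}
Since $P=g$ on $D^\eta$, the two infima agree. By \eqref{eq:merit}, every
minimizer of $P$ has zero residual, so the two sets of minimizers agree
as well.

If $P(x)\leq v_\eta+\tau$, then \eqref{eq:merit} and $g(z)\geq v_\eta$
give $r_\eta(x)\leq a$ and $g(z)\leq v_\eta+\tau$. In particular,
$\|z\|\leq\|x\|+a$. Applying \eqref{eq:recovery} to $z$ proves both
estimates.
\end{proof}

\begin{remark}
Unlike in the finite case, we do not assert that $D^\eta$ is closed, that
$r_\eta$ is continuous, or that bounded approximate minimizers have
cluster points.
\end{remark}

\section{Sharpness of the finiteness condition}\label{sec:sharpness}

In this section, we show that points cannot be replaced by segments in
Theorem~\ref{thm:main}. We then characterize the separable Banach spaces
in which the margins can be chosen uniformly.

The first proof uses Edelstein's theorem \cite{Edelstein}: if $Q$ is a
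nonempty closed bounded subset of a uniformly convex Banach space, then
the points that have a farthest point in $Q$ form a dense set.

\begin{proposition}\label{prop:segment}
Let $(V_i)$ be a cover of an infinite-dimensional Hilbert space $X$ by
bounded open convex sets. Then some segment meets $\cl V_i$ for
infinitely many $i$.
\end{proposition}

\begin{proof}
We may assume that the closures form a point-finite family. Let
$I'=\{i:0\notin V_i\}$ and $Q=X\setminus\bigcup_{i\in I'}V_i$. The set $Q$
is closed and contains $0$. It is bounded, since it is covered by the
finitely many members that contain $0$. By Edelstein's theorem, there are
$z\in X$ and $x\in Q$ with $Q\subset B(z,\|x-z\|)$.

Only finitely many $i\in I'$ satisfy $x\in\cl V_i$. For each of them,
$x\notin V_i$, so some closed hyperplane through $x$ misses $V_i$. Choose
$h\neq0$ parallel to all these hyperplanes and orthogonal to $x-z$. For
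$0<t\leq1$, the point $x+th$ lies outside $Q$. It therefore belongs to
some $V_i$ with $i\in I'$, and the choice of $h$ forces $x\notin\cl V_i$.
Finitely many sets at positive distance from $x$ cannot contain all these
points.
\end{proof}

For the second result we use a theorem of Godefroy, Kalton, and Lancien
\cite{GKL}, in the form given in \cite[Theorem~2.9]{JLPS}. A separable
Banach space $X$ is isomorphic to a subspace of $c_0$ if, for some
equivalent norm $|\cdot|$ and some $t>0$,
\begin{equation}\label{eq:flat}
 \inf_Y\ \sup_{y\in Y,\ |y|\leq t}|x+y|=1
 \qquad\text{whenever }|x|=1.
\end{equation}
Here $Y$ ranges over the closed subspaces of finite codimension.

\begin{theorem}\label{thm:uniform}
For a separable Banach space $X$, the following assertions are
equivalent.
\begin{enumerate}[(i)]
\item $X$ is isomorphic to a subspace of $c_0$.
\item There are a cover $(V_i)$ of $X$ by bounded convex sets and a
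number $\delta>0$ such that $(V_i+\delta B_X)$ is point-finite.
\item There is a uniformly Lipschitz family $(p_i)$ of superlinear
functions such that only finitely many are positive at each point, and
$\sup_ip_i(x)>1$ whenever $\|x\|\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and let $T:X\to c_0$ be a bounded operator with
$\|Tx\|_\infty\geq2\|x\|$. The functions
\[
 p_{n,\pm}(x)=\pm2(Tx)_n-\|Tx\|_\infty
\]
are superlinear and $3\|T\|$-Lipschitz. Their maximum is $\|Tx\|_\infty$,
and only finitely many are positive at each point. This proves (iii).

For (ii), let $z$ range over the finitely supported integer sequences
that omit the values $\pm1$. Let $V_z$ be the set of $x\in X$ such that
\[
 |(Tx)_n|\leq2\ \text{ if }z_n=0,\qquad
 |(Tx)_n-z_n|\leq\tfrac12\ \text{ if }z_n\neq0.
\]
These bounded convex sets cover $X$. Put $\delta=1/\|T\|$. If
$x\in V_z+\delta B_X$ and $z_n\neq0$, then $|(Tx)_n-z_n|\leq3/2$, and
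hence $|(Tx)_n|\geq1/2$. For fixed $x$, only finitely many $z$ satisfy
these conditions.

Conversely, assume (ii) or (iii). We first find closed convex sets $F_i$
and $s>0$ such that each ball of radius $s$ meets only finitely many
$F_i$, and such that
\[
 Q:=X\setminus\bigcup_iF_i
\]
is bounded and contains $0$. Under (ii), take $s=\delta/2$ and the sets
$\cl V_i$ that do not contain $0$. The finitely many remaining closures
cover $Q$. Under (iii), take $F_i=\{p_i\geq1\}$ and $s=1/(2L)$, where $L$
is a common Lipschitz constant. If $B(x,s)$ meets $F_i$, then $p_i(x)>0$.

The set $Q$ is open, because $(F_i)$ is locally finite. Let $x\in Q$.
Separate $x$ strictly from each of the finitely many $F_i$ meeting
$B(x,s)$, and let $Y$ be the intersection of the kernels of the
separating functionals. Then
\[
 x+sB_Y\subset Q.
\]
This property passes to $Q'=\co(Q\cup(-Q))$: for a finite convex
combination, intersect the corresponding subspaces. The set $Q'$ is the
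open unit ball of an equivalent norm $|\cdot|$.

Let $|x|=1$ and $0<\varepsilon<1$. Applying the property to
$(1-\varepsilon)x$ gives a closed subspace $Y$ of finite codimension with
$|x+y|\leq1+\varepsilon$ for all $y\in sB_Y$. Thus \eqref{eq:flat} holds
for any $t>0$ such that $|y|\leq t$ implies $\|y\|\leq s$. This
proves (i).
\end{proof}

Assertion (iii) concerns the separation of the set in
Example~\ref{ex:exterior} from the origin. For this pair, the separators
$\varphi_i/\lambda_i$ of Theorem~\ref{thm:separation} are therefore never
uniformly Lipschitz when $X$ is a separable Banach space that does not
embed into $c_0$.

\begin{remark}
In an infinite-dimensional normed space, the number of members containing
a point cannot be bounded in Proposition~\ref{prop:small}. Indeed, take an
$n$-dimensional parallelepiped so large that no member meets two opposite
faces. By Lebesgue's covering theorem, some point lies in at least $n+1$
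members.
\end{remark}

\section{Relation to Earlier Work and Discussion}\label{sec:comparison}

We now distinguish the present results from earlier covering and
approximation theorems, and identify the ideas on which the proofs draw.

The closest earlier result is that of Marchese and Zanco \cite{MZ}. It
answers Corson's question as it was posed, and it has the advantage of
multiplicity two. Theorem~\ref{thm:main} gives open sets and refines an
arbitrary open cover; in particular, the sets can have arbitrarily small
diameter. To our knowledge, it was not known that every Banach space has
a point-finite cover by convex bodies of uniformly bounded diameter.

Convex tilings with uniformly bounded diameters are known under
additional hypotheses. Examples are spaces with the Radon--Nikod\'ym
property \cite{FL} and separable Hilbert space, where the inner radii can
also be controlled \cite{Preiss}. For bounded convex bodies in uniformly
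convex spaces, see \cite{DGB}. Point-finite tilings by balls exist in some
nonseparable spaces $\ell_1(\Gamma)$ \cite{DRS}. Our sets overlap, and we
make no claim about tilings. They cannot in general be balls, since
$\ell_2$ has no point-finite cover by balls \cite{FZ14,DeBernardi}.

The well-ordering and the dyadic depths in Lemma~\ref{lem:dyadic} follow
Stone's method \cite{Stone}. Successive cuts by well-ordered half-spaces
are a standard device for tilings \cite{FPZ,FL}. The reduction of directed
unions to chains by induction on cardinality is the idea of Iwamura's
lemma; see \cite{Markowsky}. The new step is to combine these through
Proposition~\ref{prop:chain}. The radius $\varepsilon/4$ in
Proposition~\ref{prop:small} then stays fixed throughout the induction,
so neither projections nor slices of small diameter are needed.

This matters for the comparison with renorming theory. Orihuela and
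Troyanski \cite{OT} characterized the spaces with an equivalent locally
uniformly rotund norm by $\sigma$-discrete bases controlled by convex
functions. Theorem~\ref{thm:main} shows that a $\sigma$-discrete base of
convex sets exists without that hypothesis. Likewise, Cepedello Boiso
\cite{Cepedello} showed that a Banach space is superreflexive exactly when
its Lipschitz functions can be approximated, uniformly on bounded sets, by
differences of convex functions that are bounded on bounded sets.
Corollary~\ref{cor:dc} shows that the local version of this approximation
holds in every normed space.

Fonf and Zanco \cite{FZ09} obtained segments meeting infinitely many
members of a cover under rotundity or smoothness assumptions on the
members. Proposition~\ref{prop:segment} is a counterpart for open sets in
Hilbert space. In Theorem~\ref{thm:uniform}, the embedding is supplied by
\cite{GKL}; our part is the passage from covers to \eqref{eq:flat}.
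Convexity is essential there. Every separable Banach space admits a
bi-Lipschitz embedding into $c_0$ \cite{Aharoni}, and so satisfies
assertion (ii) with sets that are not required to be convex.

Directional fineness and adapted generators are due to
Garc\'ia-Casta\~no and Melguizo-Padial \cite{GMcones}. The relative
neighbourhoods, the directional repair, and the form of the recovery
estimates come from their paper \cite{GMradiant}. Their approximation
theorem applies to any directionally fine family and yields finite closed
unions, under compactness of the direction set. Ours applies to every
closed co-radiant set avoiding the origin and yields point-finite unions,
using the particular family $\cF_*$.

\section{Conclusions}\label{sec:conclusion}

Open covers of metrizable locally convex spaces have convex refinements
that are point-finite and $\sigma$-discrete. Thus Corson's obstruction
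concerns local finiteness only, and no geometric hypothesis on the norm
is needed for finiteness at each point.

For radiant and co-radiant sets, this gives separation, relative outer
approximation, and exact penalization of Lipschitz objectives in every
normed space, with generators fixed in advance and without directional
compactness. Among separable Banach spaces, bounded convex covers with a
uniform margin exist exactly in the subspaces of $c_0$, up to isomorphism.

The construction uses well-orderings and is not an algorithm. We have not
determined which nonseparable spaces admit a uniform margin. The proof of
Theorem~\ref{thm:uniform} shows that a norm satisfying \eqref{eq:flat} is
still necessary there, and we do not know whether it is sufficient.

\begin{thebibliography}{99}

\bibitem{GMradiant}
F. Garc\'ia-Casta\~no, M.\,\'A. Melguizo-Padial,
Directional fineness for radiant and co-radiant sets: separation and
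quantitative approximation,
arXiv:2610.25141 (2026).

\bibitem{GMcones}
F. Garc\'ia-Casta\~no, M.\,\'A. Melguizo-Padial,
Directionally fine families of cones: construction principles,
approximation, and separation,
arXiv:2609.15337 (2026).

\bibitem{Stone}
A.H. Stone,
Paracompactness and product spaces,
Bull. Amer. Math. Soc. 54 (1948), 977--982.

\bibitem{Corson}
H.H. Corson,
Collections of convex sets which cover a Banach space,
Fund. Math. 49 (1961), 143--145.

\bibitem{FZ06}
V.P. Fonf, C. Zanco,
Covering a Banach space,
Proc. Amer. Math. Soc. 134 (2006), 2607--2611.

\bibitem{MZ}
A. Marchese, C. Zanco,
On a question by Corson about point-finite coverings,
Israel J. Math. 189 (2012), 55--63.

\bibitem{Rudin}
W. Rudin,
Functional Analysis, 2nd ed.,
McGraw-Hill, New York, 1991.

\bibitem{Edelstein}
M. Edelstein,
Farthest points of sets in uniformly convex Banach spaces,
Israel J. Math. 4 (1966), 171--176.

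\bibitem{GKL}
G. Godefroy, N.J. Kalton, G. Lancien,
Subspaces of $c_0(\mathbb N)$ and Lipschitz isomorphisms,
Geom. Funct. Anal. 10 (2000), 798--820.

\bibitem{JLPS}
W.B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman,
Almost Fr\'echet differentiability of Lipschitz mappings between
infinite-dimensional Banach spaces,
Proc. London Math. Soc. (3) 84 (2002), 711--746.

\bibitem{FL}
V.P. Fonf, J. Lindenstrauss,
Some results on infinite-dimensional convexity,
Israel J. Math. 108 (1998), 13--32.

\bibitem{Preiss}
D. Preiss,
Tilings of Hilbert spaces,
Mathematika 56 (2010), 217--230.

\bibitem{DGB}
R. Deville, M. Garc\'ia-Bravo,
Normal tilings of a Banach space and its ball,
arXiv:2001.04372 (2020).

\bibitem{DRS}
C.A. De Bernardi, T. Russo, J. Somaglia,
Lattice tilings of Hilbert spaces,
arXiv:2505.04267 (2025).

\bibitem{FZ14}
V.P. Fonf, C. Zanco,
Covering the unit sphere of certain Banach spaces by sequences of slices
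and balls,
Canad. Math. Bull. 57 (2014), 42--50.

\bibitem{DeBernardi}
C.A. De Bernardi,
A note on point-finite coverings by balls,
arXiv:2007.05242 (2020).

\bibitem{FPZ}
V.P. Fonf, A. Pezzotta, C. Zanco,
Tiling infinite-dimensional normed spaces,
Bull. London Math. Soc. 29 (1997), 713--719.

\bibitem{Markowsky}
G. Markowsky,
Chain-complete posets and directed sets with applications,
Algebra Universalis 6 (1976), 53--68.

\bibitem{OT}
J. Orihuela, S. Troyanski,
Deville's master lemma and Stone's discreteness in renorming theory,
J. Convex Anal. 16 (2009), 959--972.

\bibitem{Cepedello}
M. Cepedello Boiso,
Approximation of Lipschitz functions by $\Delta$-convex functions in
Banach spaces,
Israel J. Math. 106 (1998), 269--284.

\bibitem{FZ09}
V.P. Fonf, C. Zanco,
Coverings of Banach spaces: beyond the Corson theorem,
Forum Math. 21 (2009), 539--546.

\bibitem{Aharoni}
I. Aharoni,
Every separable metric space is Lipschitz equivalent to a subset of
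$c_0^+$,
Israel J. Math. 19 (1974), 284--291.

\end{thebibliography}
\end{document}
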